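# Reduction of rank-structured matrices to block CMV, block Jacobi and block Hessenberg shape in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subject of this paper is the cost of running a block Krylov reduction to completion from a prescribed starting block. Let $N$ be a unitary or Hermitian matrix of order $n$, given in hierarchical form with off-diagonal rank $r$, and let $Z$ be any $n\times k$ matrix with orthonormal columns. A deterministic algorithm is presented that brings $N$ to block CMV or block tridiagonal shape by a unitary similarity whose first $k$ columns are $Z$. For a relative backward error $n^{-O(1)}$ it takes $n^{1+o(1)}(k+r)^{O(1)}$ bit operations, and it returns the banded matrix together with a factored form of the similarity. Nothing is assumed about eigenvalue gaps or breakdowns. For perturbations of $N$ of bounded rank and polynomially bounded norm, the factored similarity to block Hessenberg shape is obtained within the same bound. The main tool is a compression of block Krylov spaces that remains valid when the compressed problem is solved inexactly.

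**Keywords** CMV matrices, block Lanczos algorithm, block Arnoldi algorithm, rank-structured matrices, inverse eigenvalue problems, complexity. **MSC** 65F15, 65F18, 65Y20

## 1 Introduction

In [5], Bevilacqua, Del Corso and Gemignani study the reduction of a unitary matrix to the five-diagonal CMV shape of [8, 9]. Their purpose is to trade a rank-structured representation for a sparse one. The starting vector is part of the problem: for an almost unitary matrix $U+\mathbf z\mathbf w^H$ the reduction starts from $\mathbf z$, so that the correction ends up in the first row. They observe that rank structure should lower the cost from cubic to quadratic. They also single out block matrices as the case in which data-sparse formats are hardest to handle.

The stable reductions known to us for general data all have at least quadratic cost. This holds for the construction of Jacobi, unitary Hessenberg and band matrices from spectral data [13, 2, 1], and for the reduction of quasiseparable matrices [11]. It also holds for Hermitian or unitary matrices with a low rank correction [7, 12, 6], and for the recent reduction of periodic CMV matrices in [17]. The relation between block CMV matrices and block Krylov spaces is described in [19]. Superfast methods such as [4] count exact field operations, and we know of no precision bound that makes them subquadratic for these problems. The quasi-linear method of [16] concerns scalar weights whose Gram matrix has a hierarchical structure. By contrast, a rank-structured Hermitian matrix can be diagonalized in nearly linear time [15, 20].

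This paper shows that quadratic cost is not necessary, for any fixed block size and any starting block. The complete block Lanczos and block CMV reductions can be carried out with backward error $n^{-O(1)}$ in $n^{1+o(1)}(k+r)^{O(1)}$ bit operations. Here $k$ is the block size and $r$ is the off-diagonal rank. The similarity of the block Arnoldi reduction of a bounded rank perturbation of these matrices is obtained in the same way.

The first $m$ block steps ought to be computable from a model problem of order about $mk$, which suggests a recursion. The obstacle is that a polynomial of norm one on the spectrum can be exponentially large between the eigenvalues. A small error in the model can therefore become a large error in the original problem. For a single starting vector, Lagrange's formula describes this growth. For a block there is no such formula, because each eigenvalue observes only one linear combination of the $k$ components of a vector polynomial.

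We show that, after a small deterministic perturbation of the starting block, a short run of consecutive eigenvalues observes all the components. Scalar interpolation between these runs then identifies a small set of eigenvalues that must be kept. Near all the others the relevant polynomials are smooth, and the problem can be compressed. The auxiliary tools come from the fast multipole method [14], divide-and-conquer eigensolvers [15, 20], the determinant argument for online leverage scores [10], and the work of Andrievskii and Nazarov on Leja points [3].

The paper has the following structure. Section 2 defines the shapes, states the main theorem and collects the structured computations that we need. Section 3 proves the compression theorem. Section 4 derives the algorithm. Section 5 gives applications to inverse problems and almost unitary matrices, and Section 6 contains the conclusion.

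## 2 Shapes and structured computations

Norms are spectral norms, and an isometry is a matrix with orthonormal columns. The block size $k$ is fixed, and the last block may be smaller.

**Definition 1.** For a unitary $Q\in\mathbb C^{n\times n}$, let $P_j$ be the orthogonal projector onto the span of its first $jk$ columns, with $P_j=I$ if $jk\ge n$. Put $A^{(j)}=A$ for odd $j$ and $A^{(j)}=A^H$ for even $j$, and
$$
\operatorname{res}_H(A,Q)=\max_{j\ge1}\|(I-P_{j+1})AP_j\|,\qquad
\operatorname{res}_C(A,Q)=\max_{j\ge1}\|(I-P_{j+1})A^{(j)}P_j\|.
$$
A matrix $T$ has *block Hessenberg shape* if $\operatorname{res}_H(T,I)=0$. A unitary matrix $T$ has *block CMV shape* if $\operatorname{res}_C(T,I)=0$.

A block CMV matrix is block pentadiagonal, and for $k=1$ it is CMV-like in the sense of [5].

**Definition 2.** A square matrix is *$r$-structured* if it has order one, or if it is split into halves so that the two diagonal blocks are $r$-structured and each off-diagonal block is given as a product $FF'^H$ of factors with at most $r$ columns.

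Band matrices of half-bandwidth $r$ and quasiseparable matrices of order $r$ have such a representation. A product with a vector takes $O(nr\log n)$ arithmetic operations.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\varepsilon\le1/2$, let $L=\lceil\log_2(n/\varepsilon)\rceil$, and let $h,r\ge1$ be integers. Let $N\in\mathbb C^{n\times n}$ be $r$-structured, and either unitary or Hermitian with $\|N\|\le1$. Let $X,Y\in\mathbb C^{n\times\rho}$ with $\rho\ge0$, and let $Z\in\mathbb C^{n\times k}$ be an isometry. Assume that all input numbers have modulus at most $2^L$ and can be read to the working precision.*

*A deterministic algorithm, using numbers of $c^hL$ bits and at most*
$$
n^{1+1/h}\,(k+r)^c\,\bigl(2^h(1+\rho)L\bigr)^{ch}\tag{1}
$$
*bit operations, computes a factored form of a unitary matrix $Q$ whose first $k$ columns are $Z$, such that*
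$$
\|Q^H(N+XY^H)Q-T\|\le\varepsilon .
$$
*Here $T$ can be required to be*

*(a) of block CMV shape, if $N$ is unitary and $\rho=0$;*

*(b) Hermitian and block tridiagonal, if $N$ is Hermitian and $\rho=0$;*

*(c) of block Hessenberg shape, in all cases.*

*A product of $Q$ or $Q^H$ with a unit vector can be computed with error $\varepsilon$ within the bound (1). In cases (a) and (b), so can the band of $T$.*

The proof is completed in Section 4. We use the following conventions.

The symbol $\Gamma$ denotes $[-1,1]$ in the Hermitian case and the unit circle in the unitary case. A point of $\Gamma$ is stored as $\gamma(x)$ with a dyadic $x\in[-1,1]$. On the interval $\gamma(x)=x$, and on the two halves of the circle $\gamma(x)=\pm(1+\mathrm ix)/(1-\mathrm ix)$.

In the lemmas, $L\ge\log_2(2n)$ is arbitrary, so each lemma can also be applied with a constant multiple of $L$. All implied constants are absolute, and costs are counted in bit operations. The dense operations used are products, Householder QR factorizations, and solutions of positive definite systems with condition number $2^{O(L)}$. With $O(L)$ bits their errors (backward errors, for QR) are below any prescribed power of $2^{-L}$, and we do not list them separately.

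We also use two standard facts. A matrix $F$ with $F^HF=I+O(\eta)$ is within $O(\eta)$ of an isometry. Two isometries at distance $\eta$ differ by a left unitary factor $I+O(\eta)$.

**Lemma 2.** *Let $\eta>0$, with $n\eta$ sufficiently small. Suppose that $\operatorname{res}_H(A,Q)\le\eta$, or that $A$ is unitary and $\operatorname{res}_C(A,Q)\le\eta$. Then $Q^HAQ$ is within $O(n\eta)$ of a matrix $T$ of the corresponding shape. In the first case $T$ can be taken Hermitian if $A$ is.*

*Moreover, $T$ can be taken unreduced in the following sense. If $E$ consists of the first $k$ columns of $I$, then the first $jk$ coordinate vectors lie in the span of the columns of the $T^iE$, where $0\le i<j$ in the first case and $|i|<j$ in the second.*

*Proof.* Assume $Q=I$. In the first case delete the blocks below the subdiagonal, and perturb the subdiagonal blocks to full rank. If $A$ is Hermitian, do the same above the diagonal.

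In the second case let $j$ be even, with $jk<n$. The projector $A^HP_jA$ satisfies
$$
(I-P_{j+1})A^HP_jA=O(\eta),\qquad (I-A^HP_jA)P_{j-1}=O(\eta).
$$
It is therefore within $O(\eta)$ of $P_{j-1}+\Pi_j$, where $\Pi_j$ is a projector of rank $k$ supported on blocks $j$ and $j+1$. Choose a unitary $\Theta_j$ on these blocks with $\Theta_j\Pi_j\Theta_j^H=P_j-P_{j-1}$. Let $\mathcal M=I_k\oplus\Theta_2\oplus\Theta_4\oplus\cdots$, completed by an identity block if necessary.

Then $A\mathcal M^H$ commutes, up to $O(\eta)$, with every $P_j$ of even index. Hence it is within $O(n\eta)$ of a unitary matrix $\Theta_1\oplus\Theta_3\oplus\cdots$. The product $T=(\Theta_1\oplus\Theta_3\oplus\cdots)\mathcal M$ has block CMV shape. An arbitrarily small change of the unitary matrices $\Theta_j$ gives their off-diagonal blocks full rank. The ranges of $P_j$ and $T^{(j)}P_j$ then span the range of $P_{j+1}$. ∎

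The next two lemmas put the methods of [14, 15, 20] in the form that we need.

**Lemma 3.** *Let $z_1,\dots,z_n$ be ordered along $\Gamma$, with mutual distances at least $2^{-L}$. The matrices with zero diagonal and off-diagonal entries $(z_i-z_j)^{-1}$ or $(z_i-z_j)^{-2}$ have $O(L^2)$-structured approximations with error $2^{-L}$, computable at cost $nL^{O(1)}$.*

*Proof.* An off-diagonal block couples two disjoint arcs. Cut the first arc into $O(L)$ pieces that shrink geometrically towards its ends, each of length at most half its distance from the second arc. On each piece use $O(L)$ terms of the Taylor expansion in $z_i$. ∎

**Lemma 4.** *There is a constant $C$ with the following property. Let $P$ be an orthogonal projector. Let $N=(I-P)N(I-P)$ act on the range of $I-P$ as a Hermitian contraction or as a unitary operator. Suppose that $r$-structured approximations of $N$ and $P$ are given, with errors $2^{-CL}$ and factors of norm $2^{O(L)}$.*

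*At cost $n(rL)^{O(1)}$ one can compute a diagonal $D$ with entries in $\Gamma$ and an isometry $G$ onto the range of $I-P$, such that $\|G^HNG-D\|\le2^{-L}$. Products with $G$ and $G^H$ are available with error $2^{-L}$ at the same cost.*

*Proof.* Consider first $\operatorname{diag}(d_i)+\mathbf u\mathbf u^H$ with real $d_i$. The opposite sign is analogous. Perturb the data so that the gaps between the $d_i$ and the moduli $|u_i|$ are at least $2^{-O(L)}$. The eigenvalues $\lambda_j$ interlace the $d_i$ and are the zeros of
$$
1+\sum_i\frac{|u_i|^2}{d_i-\lambda}.
$$
At a zero, the term of the nearest pole is balanced by the other terms, which are at most $2^{O(L)}$. Thus $|\lambda_j-d_i|\ge2^{-O(L)}$. The derivative of the function is also at least $2^{-O(L)}$. Hence $O(L)$ rounds of simultaneous bisection give all the $\lambda_j$, each round using Lemma 3 after rescaling. The eigenvector matrix has entries $u_i/((d_i-\lambda_j)\nu_j)$, where $\nu_j^2=\sum_i|u_i|^2(d_i-\lambda_j)^{-2}$. Lemma 3 provides the $\nu_j$ and the products with this matrix.

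An $r$-structured Hermitian matrix is the direct sum of its diagonal blocks plus $2r$ signed terms of rank one. Diagonalize the blocks recursively and then add these terms one at a time. The factors are unitary, so the errors add up. The total cost is $n(rL)^{O(1)}$.

Apply this to
$$
H_\phi=\tfrac12(e^{\mathrm i\phi}N+e^{-\mathrm i\phi}N^H)+4P,
$$
and retain the eigenvectors with eigenvalues below $2$. Because of the spectral gap they approximate an isometry onto the range of $I-P$. For Hermitian $N$ take $\phi=0$.

In the unitary case, a first run with $\phi=0$ approximates the eigenangles $\theta_j$ up to sign. The number of computed sums $\pm\theta_j\pm\theta_l$ in a given arc is found by $O(n)$ binary searches. Halving the circle $O(\log n)$ times gives an arc of length $\Omega(n^{-2})$ that contains no sum. Take $-2\phi$ to be its midpoint. Then
$$
|e^{\mathrm i\theta_j}-e^{\mathrm i\theta_l}|
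=\frac{|\cos(\theta_j+\phi)-\cos(\theta_l+\phi)|}{|\sin((\theta_j+\theta_l)/2+\phi)|}
$$
shows that $N=\psi(H_\phi)$ for a function $\psi$ on $\mathbb R$ with Lipschitz constant $O(n^2)$. For any $F$ and any real diagonal $\Lambda$, expansion in an eigenbasis of $H_\phi$ gives
$$
\|NF-F\psi(\Lambda)\|_F\le O(n^2)\,\|H_\phi F-F\Lambda\|_F .
$$
So the computed eigenvectors of $H_\phi$ nearly diagonalize $N$. The diagonal is read from the product of $G^HNG$ with the vector of ones and is rounded to $\Gamma$. ∎

## 3 Compression of a block Krylov space

Let $D=\operatorname{diag}(z_i)$, and let $V\in\mathbb C^{n\times\kappa}$ have rows $v_i$. The vectors in a block Krylov space of $(D,V)$ have entries $v_if(z_i)$, where $f$ is a polynomial, or a Laurent polynomial, with values in $\mathbb C^\kappa$. We want to bound $f$ itself in terms of these entries.

The first step is local. Its determinant argument is the one used for online leverage scores [10].

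**Lemma 5.** *Let $u_1,\dots,u_R\in[0,1]$, and let $v_1^0,\dots,v_R^0$ be rows of length $\kappa$ and norm at most $2$. Let $0<\theta,\lambda<1$ and $R>\kappa d\log_2(1+9dR/\lambda)$. At a cost polynomial in $R$ and $\log(2/(\theta\lambda))$, one can compute rows $v_i$ with $\|v_i-v_i^0\|\le\theta$ and an index $i_*$ such that*
$$
\|g(u_{i_*})\|^2\le\frac{16\kappa}{\theta^2}\Bigl(\sum_i|v_ig(u_i)|^2+\lambda\sum_{a<d}\|g_a\|^2\Bigr)\tag{2}
$$
*for every $g(u)=\sum_{a<d}g_au^a$ with $g_a\in\mathbb C^\kappa$.*

*Proof.* Let $E_i$ be the matrix that maps the coefficients of $g$ to $g(u_i)$. Having chosen $v_1,\dots,v_{i-1}$, put
$$
B_i=\lambda I+\sum_{l<i}(v_lE_l)^H(v_lE_l),\qquad K_i=E_iB_i^{-1}E_i^H .
$$
By the triangle inequality, one of the rows $v=v_i^0$ and $v=v_i^0+\theta e_a^T$ has $vK_iv^H\ge\theta^2(K_i)_{aa}/4$. Choose $v_i$ among these $\kappa+1$ rows so as to maximize $vK_iv^H$ within a factor $2$. Then
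$$
v_iK_iv_i^H\ge\theta^2\|K_i\|/(8\kappa).
$$
On the other hand,
$$
\prod_{i=1}^R(1+v_iK_iv_i^H)=\frac{\det B_{R+1}}{\det B_1}\le(1+9dR/\lambda)^{\kappa d}<2^R .
$$
Some $v_iK_iv_i^H$ is therefore less than $1$, and we can find an index $i_*$ at which it is at most $2$. This gives $\|K_{i_*}\|\le16\kappa/\theta^2$, which implies (2). ∎

We call $u_{i_*}$ the *control node*. The next step selects control nodes that are good for scalar interpolation.

Let $\Sigma\subset[-1,1]$ have more than $M$ points, with gaps at least $\delta$, and let $w$ be a positive weight. Points $y_1,\dots,y_M\in\Sigma$ form a *quasi-Leja sequence* if
$$
\pi_t(y_t)\ge\tfrac12\max_\Sigma\pi_t\quad(1\le t\le M),\qquad\text{where}\quad \pi_t(x)=w(x)\prod_{l<t}|x-y_l| .
$$
The following estimate is a weighted variant of the key lemma of [3], and uses its idea of changing the reference point. See [18] for recent bounds of this kind.

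**Lemma 6.** *Let $\omega(x)=\prod_{l\le M}(x-y_l)$ for a quasi-Leja sequence. For all $y\in\Sigma$ and $j\le M$,*
$$
w(y)|\omega(y)|\le4(4/\delta)^4\,w(y_j)|\omega'(y_j)| .
$$

*Proof.* We may assume that $y$ is not one of the $y_l$. Put $y_{M+1}=y$ and $u_l=1/(y_l-y_j)$ for $l>j$. For $j<t\le M+1$ let
$$
a_t=\max(0,u_t,\dots,u_{M+1}),\qquad b_t=\max(0,-u_t,\dots,-u_{M+1}).
$$
When these numbers are nonzero, let $y_t^+$ and $y_t^-$ be the points that attain them. Define
$$
\Phi_t=\pi_t(y_t^+)^{a_t/(a_t+b_t)}\,\pi_t(y_t^-)^{b_t/(a_t+b_t)} .
$$
Factors with exponent zero are omitted throughout.

Fix $j<t\le M$, and write $a=a_{t+1}$, $b=b_{t+1}$, $u=u_t$ and $\beta=b/(a+b)$. For $l>t$,
$$
\pi_{t+1}(y_l)=\pi_t(y_l)\,|y_t-y_j|\,|u_l-u|/|u_l| .
$$
We bound $q_t=\Phi_{t+1}/(|y_t-y_j|\Phi_t)$ by the weighted inequality of arithmetic and geometric means. If $-b\le u\le a$, then
$$
q_t=\Bigl(\frac{a-u}{a}\Bigr)^{1-\beta}\Bigl(\frac{u+b}{b}\Bigr)^{\beta}\le1 .
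$$
If $u>a$, then $y_t^+=y_t$. Put $\beta'=b/(u+b)\le\beta$. Since $\pi_t\le2\pi_t(y_t)$ on $\Sigma$,
$$
q_t\le\Bigl(\frac{2(u-a)}a\Bigr)^{1-\beta}\Bigl(\frac{2(u+b)}b\Bigr)^{\beta-\beta'}\Bigl(\frac{u+b}b\Bigr)^{\beta'}
\le1+\frac{4(u-a)}{a+b}\le\Bigl(\frac{u+b}{a+b}\Bigr)^4 .
$$
The case $u<-b$ is symmetric. In all cases $q_t\le((a_t+b_t)/(a_{t+1}+b_{t+1}))^4$.

These bounds telescope, and $1/2\le a_t+b_t\le2/\delta$. Hence
$$
w(y)|\omega(y)|=\Phi_{M+1}\le(4/\delta)^4\,\Phi_{j+1}\prod_{j<t\le M}|y_t-y_j| .
$$
Finally $\Phi_{j+1}\le2\max_\Sigma\pi_j\le4\pi_j(y_j)$. ∎

**Lemma 7.** *Let $\delta=2^{-L}$, and suppose that $\log w$ can be evaluated to $O(L)$ bits at cost $L^{O(1)}$. A quasi-Leja sequence can be computed at cost $|\Sigma|L^{O(1)}$.*

*Proof.* Use the tree of dyadic subintervals of $[-1,1]$ that meet $\Sigma$, down to a depth $\Delta=O(L)$ at which their length is at most $\delta/4$. An interval is *near* $y$ if it, or an adjacent interval of the same level, contains $y$.

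Each interval stores $O(L)$ scaled power sums, about its centre, of the points already selected in it. For an unselected $x$, the selected points are covered by $O(\Delta)$ disjoint intervals that are not near $x$. Expanding the logarithm on these intervals evaluates $\log\pi_t(x)$ with error $1/(8\Delta)$ at cost $L^{O(1)}$.

Each interval also stores a candidate. The candidate of a leaf is its point, as long as that point is unselected. To *refresh* any other interval is to give it the better of its children's candidates, according to the computed values of $\log\pi_t$. Initially all intervals are refreshed from the bottom up. At each step the candidate of the root is selected.

Choose $g$ with $8\Delta^2\le2^g<16\Delta^2$. After selecting $y$, increment a counter in every interval $K$ near $y$. If the new value is divisible by $2^e$ but not by $2^{e+1}$, mark $K$, its ancestors, and its descendants at most $e+g$ levels below it. Refresh all marked intervals from the bottom up. A counter that reaches $t$ causes $O(t2^g\log(2t)+t\Delta)$ refreshes. At most three counters per level are incremented at each step, so the cost is as stated.

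Consider an interval $J$ at level $\ell$. Its children's candidates have not changed since its last refresh. During that time the counter of $J$ has not changed, and that of its ancestor at level $i$ has been incremented fewer than $2^{\ell-i-g}$ times.

For a point $y$ selected during that time, let $i<\ell$ be the deepest level at which an ancestor of $J$ is near $y$. Then $\operatorname{dist}(y,J)\ge2^{-i}$, so $\log|x-y|$ varies by at most $2^{1+i-\ell}$ on $J$. The total variation added on $J$ is thus at most $\Delta2^{1-g}\le1/(4\Delta)$. Including the evaluation errors, each level loses at most $1/(2\Delta)$. The root candidate is therefore within $1/2<\log2$ of the maximum of $\log\pi_t$. ∎

We now combine the local and the global estimates.

**Lemma 8.** *Let $x_1<\dots<x_n$ lie in $[-1,1]$, with gaps at least $2^{-L}$. Let $v_i^0$ be rows of length $\kappa$ and norm at most $2$. Let $1\le m\le2^L$, let $w=1$ or $w=(1+x^2)^{-m}$, and put*
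$$
\mathcal F=\{wq:\ q\in\mathbb C^\kappa[x],\ \deg q\le2m\}.
$$
*At cost $n(\kappa L)^{O(1)}$ one can compute*

- *rows $v_i$ with $\|v_i-v_i^0\|\le2^{-2L-1}$;*
- *a set $\mathcal K$ of kept indices, with $\min(n,m\kappa)\le|\mathcal K|=O(m\kappa L^3)$;*
- *a partition of the other nodes into $O(mL^2)$ cells, each contained in an interval $[x_0,x_0+\tau]$ with $2^{-O(L)}\le\tau\le1/8$.*

*They have the following property, for an absolute constant $C_1$. If complex numbers $x_i'$ and rows $v_i'$ are within $2^{-C_1L}$ of $x_i$ and $v_i$ for $i\in\mathcal K$, then for every cell and every $f\in\mathcal F$,*
$$
\max_{x\in\mathbb C,\ |x-x_0|\le3\tau}\|f(x)\|\le2^{C_1L}\max_{i\in\mathcal K}|v_i'f(x_i')| .\tag{3}
$$

*Proof.* Put $M=2m+1$, $\delta=2^{-L}$ and $\theta=2^{-2L-1}$. Parameters $d=O(L)$ and $\lambda=2^{-O(L)}$ will be fixed below. Let
$$
R=1+\kappa d\lceil\log_2(1+9dn/\lambda)\rceil=O(\kappa L^2).
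$$

*The kept nodes.* Split the nodes into groups of $R$ consecutive ones. Keep the leftover nodes and the at most $2M$ groups of diameter greater than $1/M$. Sort the other groups by the power of two $\alpha$ for which their diameter lies in $(\alpha/2,\alpha]$. Split the groups with a given $\alpha$ into nine classes, according to their position modulo nine. There are $O(L)$ classes. Two groups that are $e$ positions apart within a class have distance at least $4e\alpha$.

Keep every class with at most $M$ groups. In any other class, apply Lemma 5 to each group in the variable $u=(x-\xi)/\alpha$, where $\xi$ is the first node of the group. Select a quasi-Leja sequence $y_1,\dots,y_M$ among the control nodes of the class, and keep the $M$ groups that contain them. This gives the stated bounds on $|\mathcal K|$.

Fix such a class. Put $\omega_j(x)=\omega(x)/(x-y_j)$ and $\mu=\min_jw(y_j)|\omega'(y_j)|$. Across one group, $\log w$ varies by $O(1)$. The sum of $\log|x-y_l|$ over the $y_l$ in other groups varies by at most $2\sum_{e\le n}1/(4e)=O(L)$. Lemma 6 therefore gives
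$$
w|\omega_j|\ge2^{-O(L)}\mu\ \text{ on the group of }y_j,\qquad
w|\omega|\le2^{O(L)}\mu\ \text{ on the unselected groups.}\tag{4}
$$
For large $C_1$, the first bound also holds for $|w\omega_j|$ at the perturbed nodes $x_i'$.

*The interpolation coefficients.* By Lagrange's formula,
$$
f=w\sum_{l=1}^Mc_l\,\omega_l,\qquad c_l\in\mathbb C^\kappa .\tag{5}
$$
Choose $j$ so that $c_*=\|c_j\|$ is maximal, and consider
$$
F(x)=\frac{f(x)}{w(x)\omega_j(x)}=\sum_lc_l\frac{x-y_j}{x-y_l},\qquad F(y_j)=c_j .
$$
Let $\xi$ be the first node of the group of $y_j$. On the disc $|x-\xi|\le3\alpha$, the function $F$ is analytic and bounded by $4Mc_*$. Let $g$ be its Taylor polynomial of degree less than $d$ in the variable $u$. The coefficient vector of $g$ has norm at most $5Mc_*$, and $\|F-g\|\le6Mc_*3^{-d}$ on the group. By Cauchy's estimate for $F'$, the nodes of the group satisfy
$$
|v_ig(u_i)|\le|v_i'F(x_i')|+O\bigl(Mc_*(3^{-d}+2^{-C_1L}/\delta)\bigr).
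$$
Inserting this in (2), we obtain
$$
c_*\le\frac{4\sqrt{\kappa R}}{\theta}\Bigl(\max_i|v_i'F(x_i')|+O\bigl(Mc_*(3^{-d}+\sqrt\lambda+2^{-C_1L}/\delta)\bigr)\Bigr),
$$
where $i$ runs over the group. Since $\kappa,R,M\le n\le2^L$, we can choose $d$, $\lambda$ and $C_1$ so that the error term contributes at most $c_*/2$. The first bound in (4) now yields
$$
\max_l\|c_l\|\le2^{O(L)}\mu^{-1}\max_{i\in\mathcal K}|v_i'f(x_i')| .\tag{6}
$$
The implied constant does not depend on $C_1$.

*The cells.* Let
$$
\sigma(x)=M+\sum_l\frac1{\max(|x-y_l|,\delta)} .
$$
Take the leftmost node $x_0$ of an unselected group of the class that is not yet in a cell. Choose $\tau$ with $1/32\le\tau\sigma(x_0)\le1/8$. To do so it suffices to count the $y_l$ in dyadic distance ranges, by binary search. Form a cell from the nodes of the unselected groups that lie in $[x_0,x_0+\tau]$, and repeat.

On this interval $\sigma\ge\sigma(x_0)/2$, so the integral of $\sigma$ over it is at least $1/64$. The intervals are disjoint and $\int_{-1}^2\sigma=O(ML)$. Hence there are $O(ML)$ cells per class.

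For $|x-x_0|\le3\tau$ we have $|w(x)|=O(w(x_0))$, because $|w'/w|\le4m$ on this disc. Also
$$
|\omega_l(x)|\le e^{3\tau\sigma(x_0)}|\omega_l(x_0)|=O(|\omega(x_0)|/\delta).
$$
The second bound in (4) gives $|w\omega_l|\le2^{O(L)}\mu$ on the disc. Together with (5) and (6), this proves (3). ∎

**Theorem 9.** *There is a constant $C$ with the following property. Let $D$ be diagonal of order $n$, with entries in $\Gamma$ at mutual distances at least $2^{-L}$. Let $V\in\mathbb C^{n\times\kappa}$ with $\|V\|\le2$, and let $1\le m\le n$.*

*At cost $n(\kappa L)^{O(1)}$ one can compute an isometry $W\in\mathbb C^{n\times\hat n}$, a diagonal $\hat D$ with entries in $\Gamma$, and a matrix $\hat V$, such that*
$$
\min(n,m\kappa)\le\hat n\le Cm\kappa L^3,\qquad\|V-W\hat V\|\le2^{-L}.
$$
*Products with $W$ and $W^H$ have the same cost. Moreover, every matrix $\hat N$ with $\|\hat N-\hat D\|\le2^{-CL}$ satisfies*
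$$
\|(DW-W\hat N)\mathbf y\|\le2^{-L}\|\mathbf y\|\tag{7}
$$
*for all $\mathbf y$ in the span of the columns of the $\hat N^j\hat V$. Here $0\le j\le m$ in the Hermitian case, and $|j|\le m$ in the unitary case.*

*Proof.* Apply Lemma 8 to the parameters $x_i$ of the entries of $D$ and to the rows of $V$. In the unitary case do this on each half circle, with $L+1$ in place of $L$. In the variable $x$, the polynomials or Laurent polynomials of the statement belong to $\mathcal F$. Let $\eta=2^{-C_2L}$ with $C_2$ large, and let $d'=\lceil\log_2(1/\eta)\rceil$.

For a cell $\mathcal C$, let $U=\operatorname{diag}((x_i-x_0)/\tau)$ and let $V_{\mathcal C}$ consist of its rows $v_i$. Let $W_{\mathcal C}$ be the thin orthonormal factor in a Householder QR factorization of
$$
[V_{\mathcal C},\,UV_{\mathcal C},\,\dots,\,U^{d'-1}V_{\mathcal C}].
$$
Rotate its columns, using Lemma 4, so that $\hat U=W_{\mathcal C}^HUW_{\mathcal C}$ is diagonal. Put $\hat V_{\mathcal C}=W_{\mathcal C}^HV_{\mathcal C}$. By induction on $a$,
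$$
W_{\mathcal C}\hat U^a\hat V_{\mathcal C}=U^aV_{\mathcal C}\qquad(a<d').\tag{8}
$$
Since $\|U\|\le1$, rounding errors only add up in this induction, and (8) holds with error $\eta$. The compressed nodes $x_0+\tau\hat U_{jj}$ lie in the convex hull of the cell.

Let $W$ be the direct sum of the $W_{\mathcal C}$ and of the identity on the kept indices. Assemble $\hat V$ and $\hat D$ from the kept and the compressed rows and nodes. Move the entries of $\hat D$ by $O(\eta)$ along $\Gamma$, so that their gaps are at least $\eta/n$. The bounds on $\hat n$, on $\|V-W\hat V\|$ and on the cost follow.

For large $C$, these gaps imply that $\hat N=JD'J^{-1}$ with $D'$ diagonal, $\|D'-\hat D\|\le\eta$ and $\|J-I\|\le\eta$. Write the entries of $D'$ as $\gamma(x_i')$ with complex $x_i'$, and let $v_i'$ be the rows of $J^{-1}\hat V$. Then $\mathbf y'=J^{-1}\mathbf y$ has entries $v_i'f(x_i')$, where $f\in\mathcal F$ on each parameter interval. Up to an error $O(\eta)\|\mathbf y\|$, it suffices to bound $(DW-WD')\mathbf y'$.

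On the kept indices this vector is $O(\eta)\|\mathbf y'\|$. On the disc of a cell, (3) bounds both $f$ and $\gamma f$ by $O(2^{C_1L})\|\mathbf y'\|$. Expand these two functions in Taylor series, use (8), and use Cauchy's estimate for the displacement of the nodes. On the cell, we find that $W\mathbf y'$ and $WD'\mathbf y'$ have entries
$$
v_if(x_i)\qquad\text{and}\qquad v_i\gamma(x_i)f(x_i),
$$
respectively, up to errors $2^{O(L)}\eta\|\mathbf y'\|$. The implied constant does not depend on $C_2$. The second vector is $D$ times the first, so a large $C_2$ gives (7). ∎

The Krylov spaces of $\hat N$ may be far from those of $\hat D$. The point of (7) is that they can be transported back all the same, so a backward stable solution of the small problem is sufficient.

## 4 Derivation of the algorithm

Once some leading blocks of $Q$ are known, we have to express the rest of the reduction as a problem of the original type.

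**Lemma 10.** *There is a constant $C$ with the following property. Let $D$ be as in Theorem 9, let $P$ be an orthogonal projector, and let $S$ be an isometry with at most $\kappa$ columns and $PS=0$. Put $P_*=I-P-SS^H$, and suppose that $\|P_*DP\|\le2^{-CL}$. Suppose also that $S$ and products with $P$ are available with error $2^{-CL}$.*

*With $O(\kappa)$ products with $P$ and a further cost $n(\kappa L)^{O(1)}$, one can compute a diagonal $D_2$ with entries in $\Gamma$ and an isometry $G$ onto the range of $I-P$, available as in Lemma 4, such that $N_2=GD_2G^H$ satisfies*
$$
P_*(D-N_2)=O(2^{-L}).\tag{9}
$$
*In the unitary case there is also a contraction of the form $\Omega=P_*+SB$ such that*
$$
(I-P)D^H=N_2^H\Omega+O(2^{-L}).\tag{10}
$$

*Proof.* Put $\eta=2^{-CL}$. There is a matrix $D'=D+O(\eta)$ with $P_*D'P=0$ that is, like $D$, a Hermitian contraction or a unitary matrix. In the Hermitian case, subtract $P_*DP$ and its adjoint and rescale. In the unitary case, rotate the range of $DP$ into that of $P+SS^H$.

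In the Hermitian case put
$$
N'=(I-P)D'(I-P)=D'(I-P)-PD'SS^H .
$$
Then $P_*D'=P_*N'$, and
$$
D'P-PD'=SS^HD'P-PD'SS^H.\tag{11}
$$

In the unitary case,
$$
\Pi=D'^H(P+SS^H)D'-P
$$
is an orthogonal projector with $P\Pi=0$ and with the same rank as $S$. We need an isometry $S'$ with $S'S'^H=\Pi$. Since $D$ is diagonal, $\Pi$ has the same diagonal as $SS^H$, up to $O(\eta)$.

Suppose that some columns $\tilde S$ of $S'$ have been found. Choose the largest diagonal entry of $\Pi-\tilde S\tilde S^H$, which is at least $1/(2n)$. Apply this matrix twice to the corresponding coordinate vector, and normalize. If $\tilde S^H\tilde S-I$ and $(I-\Pi)\tilde S$ are $O(e)$, then both $\tilde S^H(\Pi-\tilde S\tilde S^H)^2$ and $(I-\Pi)(\Pi-\tilde S\tilde S^H)^2$ are $O(e^2)$. Earlier errors thus enter the new column only to second order, and $S'$ is obtained with error $n^{O(1)}\eta$.

Now put
$$
N'=D'(I-P-S'S'^H)+SS'^H=P_*D'+SS'^H .
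$$
This matrix is unitary on the range of $I-P$, vanishes on the range of $P$, and satisfies $P_*N'=P_*D'$. The matrix $\Omega=P_*+SS'^HD'^H$ satisfies $\Omega\Omega^H=I-P$ and $N'^H\Omega=(I-P)D'^H$. The definition of $\Pi$ gives
$$
D'P-PD'=SS^HD'-D'S'S'^H.\tag{12}
$$

In both cases, (11) or (12) expresses the numbers $(z_i-z_j)P_{ij}$, up to $n^{O(1)}\eta$, as the entries of a known matrix of rank at most $2\kappa$. Order the indices along $\Gamma$. Lemma 3 gives an $O(\kappa L^2)$-structured approximation of the off-diagonal part of $P$. The diagonal follows from one product of $P$ with the vector of ones. The formulas for $N'$ then give a structured approximation of $N'$. For large $C$, Lemma 4 applies to $N'$ and $P$, and yields (9) and (10). ∎

We can now describe the reduction of $A=D+XY^H$, where $D$ is diagonal with entries in $\Gamma$, $\|X\|\le1$ and $\|Y\|\le2^L$. Put $\kappa=k+\rho$ and $b=\lceil n^{1/h}\rceil$, where $n$ is the order of the original problem. The constant $C_0\ge2$ is chosen so that the compression in step 3 has order at most $C_0m\kappa L^3$.

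> **Procedure Block_Reduction**
>
> **Input:** $D,X,Y,Z$ with $\nu$ rows, the accuracy $2^{-L}$, and the desired shape.
>
> Let $s$ be the largest positive odd integer with $C_0(s+2)\kappa L^3\le\nu/b$. If there is none, put $s=1$ and declare the call *small*. Repeat the following sweep.
>
> 1. If the current order is at most $2k$, complete $Z$ to a unitary matrix and stop. If it is at most $\nu/b$ and the call is not small, finish by a recursive call.
> 2. Move the entries of $D$ slightly along $\Gamma$, so that their gaps are at least $2^{-O(L)}$.
> 3. If the call is small, let $\tilde Q$ be the thin Householder factor of $[Z,AZ,X]$. Otherwise apply Theorem 9 to $V=[Z,X]$ with $m=s+2$, and write $\hat V=[\hat Z,\hat X]$ and $\hat Y=W^HY$. Recursively compute a reducing matrix $\hat Q$ for $\hat D+\hat X\hat Y^H$, starting from an orthonormal basis of the range of $\hat Z$. Put $\tilde Q=W\hat Q$.
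> 4. Accept the first $s$ blocks of $\tilde Q$. Let $P$ project onto them, and let $S_Z$ be block $s+1$. From a QR factorization of the rows of $\tilde Q^HX$ below block $s+1$, form an isometry $S_X$ in the span of the later columns of $\tilde Q$ whose range contains that part of $X$. It has at most $\rho$ columns.
> 5. Apply Lemma 10 with $S=[S_Z,S_X]$. Continue with $D_2$ and
> $$Z_2=G^HS_Z,\qquad X_2=G^HS_X,\qquad Y_2=G^H(A-N_2)^HS_X .$$
> For the CMV shape, use $D_2^H$ in place of $D_2$.
>
> **Output:** $Q=[\text{accepted blocks},\ GQ_2]$, where $Q_2$ is the result of the later sweeps.

*Proof of Theorem 1.* We first show that the procedure returns a unitary $Q$ with residual at most $2^{-L}$, whose first block spans the range of $Z$. We also show that products with $Q$ and $Q^H$ have error at most $2^{-L}$. The proof is by induction on the order.

*Accuracies.* We have $\|Y_2\|\le\|Y\|+3$, so $\|Y\|\le2^{O(L)}$ in all sweeps. Choose the accuracies in the following order: the gaps in step 2, Lemma 10, Theorem 9, and the recursive call. Each exponent is a sufficiently large constant multiple of the preceding one. Thus all of them are $O(L)$, and the errors denoted by $\approx$ below can be made as small as the next step requires. Their sum over one sweep can be made at most $2^{-3L}$.

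*The accepted blocks.* In a small call, the first residual condition holds by construction. Consider a call that is not small. Lemma 2 gives a matrix $\hat N$, as close to $\hat D$ as Theorem 9 requires, such that
$$
\hat A=\hat N+\hat X\hat Y^H
$$
is brought by $\hat Q$ exactly to an unreduced matrix of the desired shape. For the CMV shape, $\hat A=\hat N$ is unitary.

Let $\hat{\mathcal E}_j$ be the span of the first $j$ blocks of $\hat Q$. Then $\hat{\mathcal E}_{s+1}$ lies in the space on which (7) holds. For the Hessenberg shape this follows by induction, because $\hat A-\hat N$ maps into the range of $\hat X$. For unit vectors $\mathbf y\in\hat{\mathcal E}_{s+1}$, therefore,
$$
AW\mathbf y=DW\mathbf y+X\hat Y^H\mathbf y\approx W\hat A\mathbf y .\tag{13}
$$
This proves the conditions with $j\le s$ that involve $A$.

For the CMV shape and even $j<s$, let $\mathbf y\in\hat{\mathcal E}_j$. Apply (13) to $\hat A^H\mathbf y\in\hat{\mathcal E}_{j+1}$. Since $A$ is unitary, we get $A^HW\mathbf y\approx W\hat A^H\mathbf y$. This proves the conditions that involve $A^H$.

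A left unitary factor $\approx I$ makes the first block of $\tilde Q$ span the range of $Z$ exactly.

*The remaining blocks.* Since $s$ is odd, $(I-P_{s+1})AP\approx0$ for both shapes. Also $P_*X\approx0$. Hence $P_*DP\approx0$, and Lemma 10 applies. Using $I-P_{s+1}=P_*+S_XS_X^H$ and (9), we obtain
$$
(I-P_{s+1})A\approx(I-P_{s+1})\,G(D_2+X_2Y_2^H)G^H.\tag{14}
$$
The next problem is defined by the computed values of these matrices, with $Z_2$ orthonormalized and $X_2$ scaled to norm at most one. A right unitary factor $\approx I$ in $G$ makes $GZ_2$ span the range of $S_Z$ exactly.

For $j>s$, (14) identifies the residual $(I-P_{j+1})AP_j$ with the residual of index $j-s$ of the next problem, up to an additive error. This settles the Hessenberg shape. It also settles the odd indices $j$ for the CMV shape, since $j-s$ is then even and the next matrix is $D_2^H$.

For even $j>s$, the contraction $\Omega$ maps the range of $P_j$ into that of $P_j-P$. By (10), $\|(I-P_{j+1})D^HP_j\|$ is at most
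$$
\|(I-P_{j+1})N_2^H(P_j-P)\|
$$
plus an additive error. This is the residual of odd index $j-s$ for $D_2^H$.

Each sweep thus adds at most $2^{-3L}$ to the residual of the later ones. It adds at most the same amount to the error of a product with $Q$ or $Q^H$, since all factors are isometries. There are at most $2^L$ sweeps, so the claim follows.

*Cost.* Whether or not it is small, a call of order $\nu$ makes $O(b(1+\rho)L^3)$ sweeps. Each sweep has a local cost $\nu(\kappa L)^{O(1)}$. It makes at most one recursive call, of order at most $\nu/b$, and $O(\kappa)$ products with the resulting $\hat Q$ or its adjoint.

The depth of the recursion is at most $h$. The accuracy exponent at depth $\ell$ is $L_\ell\le C^\ell L$, for an absolute constant $C$. The sum of the orders of all calls at depth $\ell$ is at most
$$
n\prod_{i<\ell}O\bigl((1+\rho)L_i^3\bigr).
$$
The sum $\Xi$ of all local costs therefore satisfies
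$$
\Xi\le nb\,k^{O(1)}\bigl(2^h(1+\rho)L\bigr)^{O(h)} .
$$
A product with $Q$ or $Q^H$ visits each sweep once and costs $O(\Xi)$. During the construction, each sweep is visited $O(\kappa)$ times for each level above it. The construction therefore costs $O(h\kappa\,\Xi)$. All numbers have $O(L_h)$ bits.

*The general input.* Diagonalize $N$ by Lemma 4 with $P=0$, and transform $X$, $Y$ and $Z$ accordingly. Rescale $X$ and $Y$ so that $\|X\|\le1$. Run the procedure with a constant multiple of $L$, and apply Lemma 2 to obtain $T$. A unitary change of basis in the first block makes that block equal to $Z$.

In cases (a) and (b), $T$ has at most five block diagonals. Multiply $Q^HNQ$ by the $5k$ sums of coordinate vectors whose indices agree modulo $5k$. Each entry of the band appears, up to the small error, as an entry of one of these products. ∎

**Corollary 1.** *If $\varepsilon\ge n^{-O(1)}$ and $\rho=O(1)$, the reductions of Theorem 1 cost*
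$$
n\,2^{O((\log n)^{2/3})}(k+r)^{O(1)}=n^{1+o(1)}(k+r)^{O(1)}
$$
*bit operations.*

*Proof.* Take $h=\lceil(\log_2n)^{1/3}\rceil$ in (1). ∎

Three remarks help to place these results. First, in cases (a) and (b) the output has at least $n$ entries, so the exponent of $n$ in Corollary 1 cannot be lowered. Second, for fixed $h$ the working precision is $O(\log(n/\varepsilon))$ bits, the same order as for a Householder reduction. Third, the error bound is a backward one. A forward bound is impossible without further assumptions, since Krylov spaces depend discontinuously on the data at a breakdown.

## 5 Application to inverse problems and almost unitary matrices

A diagonal matrix is $1$-structured. Theorem 1 therefore applies to the inverse eigenvalue problem for band matrices [1] and to its unitary counterpart.

**Corollary 2.** *Let $z_1,\dots,z_n\in\Gamma$, and let $v_1,\dots,v_n$ be rows of length $k$ with $\sum_iv_i^Hv_i=I$. There are nodes $z_i'\in\Gamma$ and rows $v_i'$, within $\varepsilon$ of the given ones, for which the following tasks can be done with error $\varepsilon$ at the cost (1), with $r=1$ and $\rho=0$:*

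- *computing a block Jacobi or block CMV matrix of order $n$ with spectral measure $\sum_iv_i'^Hv_i'\,\delta_{z_i'}$;*
- *passing, in either direction, between a unit vector of coefficients in the associated orthonormal vector polynomials (Laurent polynomials on the circle) and the values $v_i'f(z_i')$ of the expansion $f$.*

*Proof.* Move the nodes by at most $\varepsilon/2$ so that their gaps are $(\varepsilon/n)^{O(1)}$, and let $D$ be the resulting diagonal matrix. Apply Theorem 1 with an accuracy that is a sufficiently large fixed power of $\varepsilon/n$, taking $T$ unreduced. Because of the gaps, $QTQ^H=JD'J^H$ with $D'$ diagonal and close to $D$, and with $J$ unitary and close to $I$.

Let the $z_i'$ be the entries of $D'$, and let the $v_i'$ be the rows of the first block of $J^HQ$. Then $T$ has the stated spectral measure. The columns of $J^HQ$ are the weighted values of the orthonormal polynomials, and $J^HQ$ is close to $Q$. ∎

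The next statement is the block version of the preliminary transformation in Section 4 of [5].

**Corollary 3.** *Let $A=U+ZY^H$, where $U$ is unitary and $r$-structured, $Z\in\mathbb C^{n\times k}$ is an isometry, and the data satisfy the assumptions of Theorem 1. At the cost (1) with $\rho=0$, one can compute with error $\varepsilon$ a block CMV matrix $T$ and a matrix $F\in\mathbb C^{n\times k}$ such that*
$$
T+\begin{bmatrix}I_k\\0\end{bmatrix}F^H
$$
*is unitarily similar to $U'+ZY^H$, where $U'$ is unitary and $\|U'-U\|\le\varepsilon$.*

*Proof.* Apply Theorem 1(a) to $U$ and $Z$, with a fixed power of $\varepsilon/n$ as accuracy. Put $U'=QTQ^H$ and $F=Q^HY$. ∎

The backward error thus affects only the unitary part, and it preserves unitarity. The corollary covers the unitary diagonal plus low rank matrices whose reduction is studied in [12]. If the starting block is unrelated to the correction, as for a companion matrix with an arbitrary starting vector, Theorem 1(c) applies.

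## 6 Conclusion and future work

We have shown that a Hermitian or unitary matrix with hierarchical rank structure can be brought to block Jacobi or block CMV shape, from any starting block, at a cost almost linear in its order. The cost is polynomial in the block size and in the off-diagonal rank, for inverse polynomial backward error. The same recursion produces the block Arnoldi basis of a bounded rank perturbation of such a matrix.

The result is asymptotic. The constants have not been optimized, the algorithm has not been implemented, and we make no claim that it is faster than the quadratic methods at practical sizes.

Two questions remain open here. The first is whether the factor $n^{o(1)}$ can be replaced by a power of $\log n$ for every block size. Our recursion loses a factor $L^3$ in size and a constant factor in precision at each level, and both losses would have to be avoided. The second concerns case (c) of Theorem 1, where the Hessenberg matrix is returned only through $Q$. It would be useful to compute its generators directly, with a dependence on $\rho$ whose exponent does not grow with $h$.
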